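\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\V}{\operatorname{Var}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Time Consistent Liquidation on Infinite State Spaces]{Time Consistent Liquidation For The Mean-Standard Deviation Problem --- The Infinite State Space Case}
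\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bayraktar, Zhang and Zhou proved that the mean-standard deviation stopping problem has an equilibrium liquidation strategy when the Markov chain is finite and absorbing. We prove existence for every countable Markov chain along which the supremum of the absolute price is square integrable. Neither discounting nor convergence of the price is required, and what is never sold is valued at the upper limit of the price. The same holds on a standard Borel space if the chain has a transition density and the agent also observes an independent uniform noise. Both results extend to a class of law-invariant, positively homogeneous criteria. The noise cannot be omitted: for every level of risk aversion we construct an absorbing chain on a compact subset of the real line, with real-analytic transitions, that has no equilibrium. Further counterexamples show that moments of order below two do not suffice, and that the mean-variance problem may have no equilibrium among strategies that depend on the state and the remaining inventory.
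\end{abstract}

\maketitle

\section{Introduction}
Suppose that the price of an asset is a function $g$ of a Markov chain $X$, and that its owner ranks selling times $\tau$ by
\begin{equation}\label{msd}
\E_x[g(X_\tau)]-c\,(\V_x[g(X_\tau)])^{1/2},\qquad c>0.
\end{equation}
A rule that is best at the initial state need not remain best later. Following Strotz \cite{Strotz}, one therefore treats each state as a player and looks for an equilibrium. Bayraktar, Zhang and Zhou \cite{BZZ} showed that \eqref{msd} may have no equilibrium among pure or randomized stopping times. They then allowed the asset to be sold in fractions, using the liquidation strategies of \cite{BZ}. Their main result, \cite[Theorem 2.1]{BZZ}, is that an equilibrium liquidation strategy exists if the state space is a finite subset of $\R$, $g(x)=x$, and $X_n$ converges almost surely. They left open the case of an infinite state space \cite[Remark 2.4]{BZZ}, and also the mean-variance problem with inventory-dependent strategies \cite[Remark 3.1]{BZZ}.

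As far as we know, that theorem has not been extended. Christensen and Lindensj\"o \cite{CL} obtain randomized equilibria for criteria that are concave in an expected reward, again for finite absorbing chains; their Remark 2.10 discusses the difficulty of dropping absorption. Finite chains are also the setting of \cite{BHWZ}. On infinite state spaces, existence is known for other problems. These include stopping under non-exponential discounting \cite{HZ}, control under quasi-hyperbolic discounting \cite{JN}, finite-horizon control \cite{BH} and discounted Dynkin games \cite{CLN}; see also the work on relaxed equilibria reviewed in \cite{CW}. For discounted stochastic games with transition densities, stationary equilibria exist in the presence of a public signal or a noise \cite{NR,Duggan,HS}, and may fail to exist otherwise \cite{LM}. These results do not cover the liquidation problem, whose criterion is a nonlinear function of the law of a payoff accumulated over an infinite, possibly undiscounted, horizon.

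In this paper we prove (Theorem \ref{main}) that an equilibrium liquidation strategy exists in each of two cases:
\begin{itemize}
\item[(i)] $X$ is any Markov chain on a countable space;
\item[(ii)] $X$ consists of a chain with a transition density on a standard Borel space, together with an independent i.i.d.\ uniform noise, which need not affect the price.
\end{itemize}
For the mean-standard deviation criterion the only further assumption is that the supremum of the absolute (discounted) price is square integrable. As in classical optimal stopping \cite{Shiryaev}, what is never sold is valued at the upper limit of the price. Under the corresponding moment condition, the theorem also covers mean-semideviation, expected shortfall and a class of rank-dependent criteria. In the same generality every equilibrium is weakly dominated by a Pareto optimal one.

We then determine several limits of this result. The extension of \cite[Theorem 2.1]{BZZ} to uncountable state spaces is false, even for bounded absorbing chains with real-analytic transitions (Theorem \ref{counter}). Square integrability cannot be replaced by integrability of all orders below two (Proposition \ref{moment}). For the mean-variance criterion, which is not homogeneous, a chain with eight states has no equilibrium among strategies that depend on the state and the inventory (Proposition \ref{mv}).

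The main new step in the existence proof concerns the payoff at infinity. The proof in \cite{BZZ} uses continuity of the payoff in the strategy, which fails when the price does not converge. We instead take a fixed point in pairs consisting of a strategy and a family of candidate payoff laws, linked by a one-step recursion of the kind found in \cite{Sobel}. This recursion has spurious solutions. A martingale argument (Lemma \ref{verify}) shows that the best-reply condition excludes all of them. The use of weak compactness and of a noise in case (ii) is borrowed from stochastic games \cite{NR,Duggan}. The counterexample of Theorem \ref{counter} rests on a feature specific to liquidation: the second moment of the payoff is quadratic in the fraction kept.

Section \ref{sec:msd} contains the model, the existence theorem, Pareto optimality and the first two counterexamples. Section \ref{sec:mv} treats the mean-variance problem, with the computations collected in Appendix \ref{app}.

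\section{Mean-Standard Deviation Problem}\label{sec:msd}
Let $X=(X_n)_{n\ge0}$ be a Markov chain on a standard Borel space $\X$, with transition kernel $P$ and natural filtration $(\cF_n)$. A subscript $x$ indicates that $X_0=x$. Fix a Borel function $g:\X\to\R$ and $\beta\in(0,1]$, and put
\[
S_n:=\beta^ng(X_n),\qquad S_\infty:=\limsup_{n\to\infty}S_n,\qquad S^*:=\sup_{n\ge0}|S_n|.
\]
Up to the end of Section \ref{sec:pareto} we fix $p\in[1,\infty)$ and assume that
\begin{equation}\label{int}
\E_x[(S^*)^p]<\infty,\qquad \forall x\in\X.
\end{equation}

\subsection{Equilibrium Liquidation Strategies}
Let $\cL$ be the set of Borel functions $\eta:\X\to[0,1]$. Under the liquidation strategy $\eta$, the agent sells the fraction $\eta(x)$ of her current holding at each visit to $x$. Her holding just before time $n$ and her total proceeds are
\[
A_n:=\prod_{k<n}(1-\eta(X_k)),\qquad \theta^\eta:=\sum_{n\ge0}(A_n-A_{n+1})S_n+A_\infty S_\infty ,
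\]
where $A_\infty:=\lim_nA_n$. With $Y_\eta:=\beta\,\theta^\eta(X_{\cdot+1})$ we have
\[
\theta^\eta=\eta(X_0)g(X_0)+(1-\eta(X_0))Y_\eta,\qquad |\theta^\eta|\le S^*,\qquad |Y_\eta|\le S^* .
\]

Let $\mathcal P_p$ be the set of laws on $\R$ with a finite $p$-th moment, equipped with the Wasserstein distance $W_p$. For a function $U$ on $\mathcal P_p$ we write $U(Y)$ for its value at the law of $Y$.

\begin{defn}\label{crit}
A function $U:\mathcal P_p\to\R$ is an \emph{admissible criterion} if
\begin{itemize}
\item[(C1)] $U(aY+b)=aU(Y)+b$ for all $a\ge0$ and $b\in\R$;
\item[(C2)] $U$ is continuous;
\item[(C3)] $U(Y)<\operatorname{ess\,sup}Y$ whenever $Y$ is bounded and not a.s.\ constant.
\end{itemize}
\end{defn}

\begin{Example}
The \emph{mean-standard deviation criterion} $U(Y)=\E[Y]-c(\V[Y])^{1/2}$, $c>0$, is admissible with $p=2$. The mean-semideviation criterion $\E[Y]-c\|(Y-\E[Y])^-\|_{L^p}$ is admissible for every $p$. If $q_Y$ is the quantile function of $Y$, then $\int_0^1q_Y(t)w(t)\,dt$ is admissible with $p=1$ for every bounded probability density $w$ such that $\int_0^tw>0$ for all $t>0$. This last class contains the lower tail mean, that is, minus the expected shortfall.
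\end{Example}

Fix an admissible $U$. For $\xi,\eta\in\cL$, the value of using $\xi$ at time $0$ and $\eta$ afterwards is
\[
K(x,\xi\otimes\eta):=U\Big(\Law_x\big[\xi(x)g(x)+(1-\xi(x))Y_\eta\big]\Big),\qquad K(x,\eta):=K(x,\eta\otimes\eta).
\]

\begin{defn}\label{eq}
A strategy $\eta\in\cL$ is an \emph{equilibrium liquidation strategy} if $K(x,\xi\otimes\eta)\le K(x,\eta)$ for all $\xi\in\cL$ and all $x\in\X$. The set of such strategies is denoted by $\mathcal E$. An element of $\mathcal E$ with values in $\{0,1\}$ is an \emph{equilibrium stopping time}.
\end{defn}

In the setting of \cite{BZZ} this is their Definition 2.6. For $e\in[0,1]$ and $\nu\in\mathcal P_p$, let $T(x,e,\nu)$ be the law of $eg(x)+(1-e)Y$, where $Y$ has law $\nu$. By (C1),
\begin{equation}\label{linear}
U(T(x,e,\nu))=eg(x)+(1-e)U(\nu).
\end{equation}
The set of maximizers in $e$ is
\[
B(x,\nu):=\begin{cases}\{1\},&g(x)>U(\nu),\\ [0,1],&g(x)=U(\nu),\\ \{0\},&g(x)<U(\nu).\end{cases}
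\]
Hence, as in \cite[Proposition 2.3]{BZZ},
\begin{equation}\label{char}
\eta\in\mathcal E\iff \eta(x)\in B(x,\Law_x[Y_\eta]),\quad\forall x\in\X .
\end{equation}

\begin{remark}
The upper limit in the definition of $S_\infty$ cannot be lowered in general. Let $\beta=1$, let $X$ move deterministically from $n$ to $n+1$, and let $g$ be bounded with $g(n)<L:=\limsup_k g(k)$ for all $n\ge 0$. If the unsold part is valued below $L$, then the proceeds $v_n$ from state $n$ are less than $L$ under every strategy. An equilibrium would satisfy $v_n=\max\{g(n),v_{n+1}\}$ for all $n$, which forces $v_0\ge L$.
\end{remark}

\subsection{Existence of an Equilibrium Liquidation Strategy}
Write $\preceq$ for the usual stochastic order, and define the convex sets
\begin{align*}
\cM_x&:=\Big\{\rho:\ \Law_x\big[\inf_{n\ge0}S_n\big]\preceq\rho\preceq\Law_x\big[\sup_{n\ge0}S_n\big]\Big\},\\
\cN_x&:=\Big\{\rho:\ \Law_x\big[\inf_{n\ge1}S_n\big]\preceq\rho\preceq\Law_x\big[\sup_{n\ge1}S_n\big]\Big\}.
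\end{align*}
Let $\cM$ be the set of Borel kernels $\mu=(\mu_x)_{x\in\X}$ with $\mu_x\in\cM_x$ for all $x$. We regard $\mu_x$ as a candidate for $\Law_x[\theta^\eta]$. The corresponding candidate $\nu^\mu_x$ for $\Law_x[Y_\eta]$ is defined by
\[
\int\varphi\,d\nu^\mu_x:=\int P(x,dy)\int\varphi(\beta s)\,\mu_y(ds).
\]

\begin{lemma}\label{bounds}
The sets $\cM_x$ and $\cN_x$ are contained in $\mathcal P_p$, and on them weak convergence implies convergence in $W_p$. If $\mu\in\cM$, then $\nu^\mu_x\in\cN_x$ and $T(x,e,\nu_x^\mu)\in\cM_x$ for all $x$ and $e$.
\end{lemma}

\begin{proof}
Every $\rho\in\cM_x\cup\cN_x$ satisfies
$\int_{\{|s|>b\}}|s|^p\rho(ds)\le2\,\E_x[(S^*)^p\mathbf 1_{\{S^*>b\}}]$ for $b\ge0$.
The $p$-th moments are thus uniformly integrable, which gives the first claim. The stochastic order is preserved by mixtures and by nondecreasing maps. So $\nu_x^\mu\in\cN_x$ follows from the Markov property. The last claim follows from
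$\min\{g(x),s\}\le eg(x)+(1-e)s\le\max\{g(x),s\}$.
\end{proof}

The true laws satisfy $\mu_x=T(x,\eta(x),\nu^\mu_x)$, but this equation does not determine them. For instance, let $X$ alternate between $0$ and $1$, with $g(x)=x$ and $\beta=1$. For $\eta\equiv0$ the proceeds equal $1$, yet every choice of $\mu_0=\mu_1$ on $[0,1]$ solves the equation. For $\eta\equiv\eps$ the proceeds tend to $1/2$ as $\eps\downarrow0$, so $K(x,\cdot)$ is discontinuous as well. The next lemma shows that the ambiguity disappears when $\eta$ is a best reply.

\begin{lemma}\label{verify}
Suppose that $\eta\in\cL$ and $\mu\in\cM$ satisfy
\begin{equation}\label{system}
\mu_x=T(x,\eta(x),\nu_x^\mu)\quad\text{and}\quad\eta(x)\in B(x,\nu^\mu_x),\qquad\forall x\in\X.
\end{equation}
Then $\mu_x=\Law_x[\theta^\eta]$ and $\nu_x^\mu=\Law_x[Y_\eta]$ for all $x$, and $\eta\in\mathcal E$. Condition (C3) is not needed if $(S_n)$ converges $\PP_x$-a.s.\ for every $x$.
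\end{lemma}

\begin{proof}
Fix $x$ and work under $\PP_x$. Let $\rho_n$ be the image of $\mu_{X_n}$ under $s\mapsto\beta^ns$, and let $m_n$ be the mean of $\rho_n$. By \eqref{linear}, \eqref{system} and (C1),
\begin{equation}\label{above}
U(\rho_n)\ge S_n .
\end{equation}

\textbf{Step 1: Martingales.} Put $V_n:=\sum_{k<n}(A_k-A_{k+1})S_k$. For a Lipschitz function $\varphi$ let
\[
N_n^\varphi:=\int\varphi(V_n+A_ns)\,\rho_n(ds).
\]
This variable is integrable, since $|V_n|\le S^*$ and $\int|s|\,d\rho_n\le2\,\E_x[S^*|\cF_n]$. As $V_{n+1}$ and $A_{n+1}$ are $\cF_n$-measurable, the first relation in \eqref{system} gives
\[
N_n^\varphi=\int\varphi(V_{n+1}+A_{n+1}\beta^ns)\,\nu^\mu_{X_n}(ds)=\E_x[N^\varphi_{n+1}|\cF_n].
\]
Taking $\varphi(s)=s$, we see that $V_n+A_nm_n$ is an $L^1$-bounded martingale, so it converges a.s. Since $V_n$ converges too, $m_n$ converges a.s.\ on $\{A_\infty>0\}$.

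\textbf{Step 2: Limit points of $(\rho_n)$.} For rational $b$ let $\psi(s):=((s-b)^+)^p$. Since $\mu\in\cM$, the Markov property yields, for $n\ge j$,
\[
\int\psi\,d\rho_n\le\E_x\Big[\psi\big(\sup_{k\ge n}S_k\big)\Big|\cF_n\Big]\le\E_x\Big[\psi\big(\sup_{k\ge j}S_k\big)\Big|\cF_n\Big].
\]
Let $n\to\infty$, using L\'evy's upward theorem, and then $j\to\infty$. We obtain $\limsup_n\int\psi\,d\rho_n\le\psi(S_\infty)$ a.s. The lower tails are treated in the same way. Therefore, with $J:=[\liminf_nS_n,S_\infty]$,
\[
\int\operatorname{dist}(s,J)^p\,\rho_n(ds)\to0\quad\text{a.s.}
\]
Along almost every path, the sequence $(\rho_n)$ is thus relatively compact in $\mathcal P_p$, and all its limit points are carried by the compact interval $J$.

\textbf{Step 3: $\rho_n\to\delta_{S_\infty}$ a.s.\ on $\{A_\infty>0\}$.} If $(S_n)$ converges, this is immediate from Step 2. In general, fix a path with $A_\infty>0$ along which the conclusions of Steps 1 and 2 hold. Choose a subsequence along which $S_n\to S_\infty$ and $\rho_n$ converges to some $\rho$. By \eqref{above} and (C2), $U(\rho)\ge S_\infty$. As $\rho$ is carried by $J$, (C3) and (C1) force $\rho=\delta_{S_\infty}$. The whole sequence $(m_n)$ converges, so its limit is $S_\infty$. Hence \emph{every} limit point of $(\rho_n)$ has mean $S_\infty$. Being carried by $J$, it equals $\delta_{S_\infty}$.

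\textbf{Step 4: Conclusion.} We have $A_n\int|s-S_\infty|\,\rho_n(ds)\to0$ a.s. This follows from Step 3 on $\{A_\infty>0\}$, and from Step 2 on $\{A_\infty=0\}$. Since $V_n+A_nS_\infty\to\theta^\eta$, we get $N_n^\varphi\to\varphi(\theta^\eta)$ a.s. For bounded Lipschitz $\varphi$ it follows that
\[
\int\varphi\,d\mu_x=N_0^\varphi=\E_x[\varphi(\theta^\eta)].
\]
Thus $\mu_x=\Law_x[\theta^\eta]$ for every $x$. The Markov property gives $\nu^\mu_x=\Law_x[Y_\eta]$, and \eqref{char} gives $\eta\in\mathcal E$.
\end{proof}

To solve \eqref{system}, suppose that there is a probability measure $\lambda$ on $\X$ with
\begin{equation}\label{dom}
P(x,\cdot)\ll\lambda,\qquad\forall x\in\X.
\end{equation}
For a compact metric space $E$, let $\cY(E)$ be the set of Borel probability kernels from $\X$ to $E$, modulo $\lambda$-null sets. It is paired with $L^1(\lambda;C(E))$ by
\[
\langle h,\pi\rangle:=\iint h(x,e)\,\pi_x(de)\,\lambda(dx).
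\]
We use the standard fact that $\cY(E)$ is convex, compact and metrizable in the resulting weak$^*$ topology; see \cite{Balder}. Convergence may be tested on products $f(x)\varphi(e)$, with $f$ bounded and $\varphi$ in a dense subset of $C(E)$. Moreover,
\begin{equation}\label{joint}
\pi^k\to\pi\ \text{ and }\ h_k\to h\text{ in }L^1(\lambda;C(E))\quad\Longrightarrow\quad\langle h_k,\pi^k\rangle\to\langle h,\pi\rangle .
\end{equation}

Let $\Pi$ be either of the following compact convex sets:
\begin{itemize}
\item[(a)] $\Pi=[0,1]^\X$ with the product topology and its usual convex structure, when $\X$ is countable and $\lambda$ charges every point;
\item[(b)] $\Pi=\cY([0,1])$.
\end{itemize}
In case (a) we identify $\eta\in\Pi$ with the kernel $\pi_x=\delta_{\eta(x)}$. This is a continuous map into $\cY([0,1])$.

\begin{lemma}\label{fixed}
Assume \eqref{dom}. Modulo $\lambda$-null sets, $\cM$ is a compact convex subset of $\cY([-\infty,\infty])$, and $\mu\mapsto\nu^\mu_x\in\mathcal P_p$ is continuous for every $x$. The set $\cS$ of pairs $(\pi,\mu)\in\Pi\times\cM$ such that
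\begin{equation}\label{relaxed}
\mu_x=\int T(x,e,\nu_x^\mu)\,\pi_x(de)\quad\text{and}\quad\pi_x\big(B(x,\nu^\mu_x)\big)=1\qquad\text{for $\lambda$-a.e. }x
\end{equation}
is nonempty and compact.
\end{lemma}

\begin{proof}
A law $\rho$ on $[-\infty,\infty]$ belongs to $\cM_x$ if and only if
\[
\E_x\big[\psi(\inf_nS_n)\big]\le\int\psi\,d\rho\le\E_x\big[\psi(\sup_nS_n)\big]
\]
for all $\psi$ in a fixed countable set that is dense among the nondecreasing functions in $C([-\infty,\infty])$. Imposing these inequalities for $\lambda$-a.e.\ $x$ defines a closed convex subset of $\cY([-\infty,\infty])$. Each of its elements has a representative in $\cM$, obtained by using $\delta_{g(x)}\in\cM_x$ on the exceptional set.

By \eqref{dom}, $\nu^\mu_x$ does not depend on the representative. If $\mu^k\to\mu$, then testing against the density of $P(x,\cdot)$ shows that $\nu_x^{\mu^k}\to\nu_x^\mu$ weakly. By Lemma \ref{bounds} the convergence holds in $W_p$. Also, $x\mapsto U(\nu_x^\mu)$ is Borel, because $W_p$ and weak convergence generate the same Borel sets on $\mathcal P_p$.

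Define
\[
\Psi(\pi,\mu)_x:=\int T(x,e,\nu^\mu_x)\,\pi_x(de),\qquad
\Gamma(\mu):=\{\pi\in\Pi:\ \pi_x(B(x,\nu_x^\mu))=1\ \lambda\text{-a.e.}\}.
\]
By Lemma \ref{bounds}, $\Psi$ takes values in $\cM$. To check that it is continuous, let $f$ be bounded and let $\varphi\in C([-\infty,\infty])$ be Lipschitz on $\R$. Then $\langle f\varphi,\Psi(\pi,\mu)\rangle=\langle h_\mu,\pi\rangle$, where $h_\mu(x,e):=f(x)\int\varphi\,dT(x,e,\nu^\mu_x)$. These functions are uniformly bounded and continuous in $e$, and
\[
\sup_e|h_{\mu^k}(x,e)-h_\mu(x,e)|\le\|f\|_\infty\operatorname{Lip}(\varphi)\,W_p(\nu_x^{\mu^k},\nu_x^\mu).
\]
Dominated convergence and \eqref{joint} now give the continuity of $\Psi$.

The set $\Gamma(\mu)$ contains the strategy $x\mapsto\mathbf 1_{\{g(x)\ge U(\nu^\mu_x)\}}$. It is convex in case (b), and also in case (a) because each $B(x,\nu)$ is an interval. Put
\[
d_\mu(x):=\arctan\big(g(x)-U(\nu_x^\mu)\big),\qquad r_\mu(x,e):=(1-e)\,d_\mu(x)^++e\,d_\mu(x)^-\ge0 .
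\]
Then $\pi\in\Gamma(\mu)$ if and only if $\langle r_\mu,\pi\rangle=0$. By (C2), dominated convergence and \eqref{joint}, this quantity is jointly continuous. So $\Gamma$ has a closed graph.

The correspondence $(\pi,\mu)\mapsto\Gamma(\mu)\times\{\Psi(\pi,\mu)\}$ therefore maps a nonempty compact convex subset of a locally convex Hausdorff space into itself, with nonempty convex values and a closed graph. By \cite[Theorem 1]{Fan}, such a correspondence has a fixed point. Its fixed points form the closed set $\cS$.
\end{proof}

\begin{thm}\label{main}
Let $U$ be an admissible criterion and assume \eqref{int}. An equilibrium liquidation strategy exists in each of the following cases.
\begin{itemize}
\item[(i)] $\X$ is finite or countable.
\item[(ii)] $\X=\mathcal Z\times[0,1]$, where $\mathcal Z$ is a standard Borel space, and
\[
P\big((z,r),dz'\,dr'\big)=P_Z(z,dz')\,dr',
\]
where all $P_Z(z,\cdot)$ are absolutely continuous with respect to one probability measure $\lambda_Z$.
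\end{itemize}
If in case (ii) every level set of every function $g(z,\cdot)$ is Lebesgue null, then there is an equilibrium stopping time. If $(S_n)$ converges $\PP_x$-a.s.\ for every $x$, these conclusions hold without (C3).
\end{thm}

\begin{proof}
(i) Take $\lambda$ charging every point and $\Pi$ as in (a). Then \eqref{relaxed} coincides with \eqref{system}, and Lemmas \ref{fixed} and \ref{verify} apply.

(ii) Take $\lambda=\lambda_Z\otimes\mathrm{Leb}$, $\Pi$ as in (b), and $(\pi,\mu)\in\cS$. It suffices to find $\eta\in\cL$ such that
\begin{equation}\label{purify}
\eta(x)\in B(x,\nu_x^\mu)\ \text{ and }\ \nu_x^{\tilde\mu}=\nu_x^\mu\ \text{ for all }x,\qquad\text{where }\tilde\mu_x:=T(x,\eta(x),\nu_x^\mu).
\end{equation}
Indeed, $\tilde\mu\in\cM$ by Lemma \ref{bounds}, and $(\eta,\tilde\mu)$ then satisfies \eqref{system}.

The law $\nu^\mu_{(z,r)}$ does not depend on $r$; call it $\nu_z$. Let $E_z:=\{r:g(z,r)=U(\nu_z)\}$, and write $|\cdot|$ for Lebesgue measure. If $r\notin E_z$ or $|E_z|=0$, put $\eta(z,r):=\mathbf 1_{\{g(z,r)\ge U(\nu_z)\}}$. Otherwise put
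\[
\bar\pi_z:=\frac1{|E_z|}\int_{E_z}\pi_{(z,r')}\,dr',\qquad
\eta(z,r):=\min\Big\{e\in[0,1]:\ \bar\pi_z([0,e])\ge\frac{|E_z\cap[0,r]|}{|E_z|}\Big\}.
\]
This defines a Borel function with $\eta(x)\in B(x,\nu^\mu_x)$ everywhere. When $|E_z|>0$ and $r$ is uniform on $E_z$, the last ratio is uniform on $[0,1]$, so $\eta(z,r)$ has law $\bar\pi_z$.

Fix $z$ such that \eqref{relaxed} holds for a.e.\ $r$; this is true for $\lambda_Z$-a.e.\ $z$. For a.e.\ $r\notin E_z$ we have $\pi_{(z,r)}=\delta_{\eta(z,r)}$, and hence $\tilde\mu_{(z,r)}=\mu_{(z,r)}$. For $r\in E_z$ the law $T((z,r),e,\nu_z)=:T_z(e)$ does not depend on $r$. So, if $|E_z|>0$,
\[
\int_{E_z}\tilde\mu_{(z,r)}\,dr=|E_z|\int T_z(e)\,\bar\pi_z(de)=\int_{E_z}\mu_{(z,r)}\,dr .
\]
Thus $\int_0^1\tilde\mu_{(z,r)}dr=\int_0^1\mu_{(z,r)}dr$ for $\lambda_Z$-a.e.\ $z$, which gives \eqref{purify}.

If all level sets are null, then $|E_z|=0$ for every $z$, and $\eta$ takes values in $\{0,1\}$. Finally, (C3) was used only in Lemma \ref{verify}.
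\end{proof}

\begin{remark}
Case (i) contains \cite[Theorem 2.1]{BZZ}. In case (ii) the price may depend on $z$ alone, and the noise is then a signal that the agent sees before she acts. This differs from the randomized stopping of \cite[Section 2.2]{BZZ}, where the current coin toss contributes to the variance.
\end{remark}

In particular models the noise can be dispensed with.

\begin{Example}[American put]
Let $X$ be a random walk on $\R$ with nondegenerate Gaussian steps, let $g(x)=(1-e^x)^+$ and $\beta<1$, and let $U$ be the mean-standard deviation criterion. We show that an equilibrium stopping time exists.

Take a Gaussian $\lambda$ and $(\pi,\mu)\in\cS$. Each $\mu_y$ is carried by $[0,1]$. The first two moments $M(x)$ and $Q(x)$ of $\nu_x^\mu$ are therefore Gaussian convolutions of bounded functions, so they are bounded and real analytic. If $g(x)=U(\nu_x^\mu)$, then $x$ is a zero of one of the analytic functions
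\[
(M-1+e^x)^2-c^2(Q-M^2),\qquad M^2-c^2(Q-M^2).
\]
The first tends to $\infty$ as $x\to\infty$. The second tends to $\beta^2$ as $x\to-\infty$, because $U(\nu^\mu_y)\le\beta$ implies $\mu_y=\delta_{g(y)}$ for a.e.\ $y<\log(1-\beta)$. So there are at most countably many such $x$. For $\eta(x):=\mathbf 1_{\{g(x)\ge U(\nu^\mu_x)\}}$ we then have $\tilde\mu=\mu$ a.e., and \eqref{purify} holds.
\end{Example}

\subsection{Pareto Optimal Equilibrium Liquidation Strategies}\label{sec:pareto}
An equilibrium that is best at all states need not exist \cite[Proposition 2.5]{BZZ}. Call $\eta^*\in\mathcal E$ \emph{Pareto optimal} if $K(\cdot,\eta^*)$ is maximal, for the pointwise order, in $\mathcal K:=\{K(\cdot,\eta):\eta\in\mathcal E\}$. The next result extends \cite[Proposition 2.6]{BZZ}.

\begin{prop}
Under the assumptions of Theorem \ref{main}, in either case (i) or (ii), the set $\mathcal K$ is compact for pointwise convergence. For every $\eta\in\mathcal E$ there is a Pareto optimal $\eta^*\in\mathcal E$ with $K(\cdot,\eta^*)\ge K(\cdot,\eta)$.
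\end{prop}

\begin{proof}
By Lemma \ref{fixed}, the map $(\pi,\mu)\mapsto(\max\{g(x),U(\nu_x^\mu)\})_{x\in\X}$ is continuous on the compact set $\cS$. Its image is $\mathcal K$. Indeed, each $\eta\in\mathcal E$ gives the element $\pi_x=\delta_{\eta(x)}$, $\mu_x=\Law_x[\theta^\eta]$ of $\cS$. Conversely, the proof of Theorem \ref{main} turns each element of $\cS$ into an equilibrium with $\Law_x[Y_\eta]=\nu^\mu_x$ for all $x$. So $\mathcal K$ is compact.

As $v$ ranges over a totally ordered subset of $\mathcal K$, the closed sets $\{v'\in\mathcal K:v'\ge v\}$ have the finite intersection property. That subset therefore has an upper bound in $\mathcal K$, and Zorn's lemma completes the proof.
\end{proof}

\subsection{Non-Existence of an Equilibrium Liquidation Strategy}
We now take $\beta=1$ and let $U$ be the mean-standard deviation criterion. The next theorem keeps every assumption of \cite{BZZ} except the finiteness of the state space.

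\begin{thm}\label{counter}
Let $c>0$ and $g(x)=x$. There is a Markov chain with no equilibrium liquidation strategy whose state space $\X\subset\R$ is the disjoint union of two compact intervals $I_1,I_2$ and a finite set $D$ of absorbing states. Its transitions have the form
\begin{equation}\label{kernel}
P(x,dy)=\eps e^{xy}\mathbf 1_{I_{3-i}}(y)\,dy+\sum_{z\in D}w_z(x)\,\delta_z(dy),\qquad x\in I_i,
\end{equation}
where $\eps>0$, each $w_z$ is real analytic on $I_1$ and on $I_2$, and $\sum_zw_z\ge1/2$.
\end{thm}

The chain is designed so that every player is indifferent if all later players sell everything or nothing with equal probabilities. Selling one half reproduces the mean of this behavior, but not its second moment.

\begin{proof}
\textbf{Step 1: The chain.} Let $\kappa:=1+c^{-2}$, $I_1:=[2,2+l]$, $I_2:=[5,5+l]$ and $I:=I_1\cup I_2$, with $l\in(0,1]$ to be chosen. Let $b$ be the function equal to $b_1:=4$ on $I_1$ and to $b_2:=7$ on $I_2$. On $I$ define
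\[
u(x):=\frac{2(b(x)-x)}{\kappa},\qquad M_0(x):=x+u(x),\qquad Q_0(x):=x^2+2b(x)u(x).
\]
Then
\begin{equation}\label{u}
2/\kappa\le u\le4/\kappa,\qquad 2x+\kappa u=2b,\qquad Q_0-M_0^2=u^2/c^2 .
\end{equation}
For $\phi\in L^1(I)$ put
\[
G\phi(x):=\eps\int_{I_{3-i}}e^{xy}\phi(y)\,dy,\qquad x\in I_i .
\]

At the left endpoint of $I_i$, the points $M_0$ and $M_0\pm2u/c$ with weights $\frac34,\frac18,\frac18$ form a law with moments $M_0$ and $Q_0$. Moving the points slightly, we obtain a three-point set $D_i\subset\R\setminus\{2,5\}$ that carries a law with these moments and with strictly positive weights. Let $D:=D_1\cup D_2$. On $I_i$ set $w_z:=0$ for $z\notin D_i$, and define $(w_z)_{z\in D_i}$ by the Vandermonde system
\begin{equation}\label{weights}
\sum_zw_z=1-G1,\qquad\sum_zzw_z=M_0-G\Big(y+\frac u2\Big),\qquad\sum_zz^2w_z=Q_0-G(y^2+bu),
\end{equation}
where $y$ stands for the identity function. The solution is real analytic in $x$.

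Fix $l$ so small that $D\cap I=\emptyset$ and that, for $\eps=0$, the three weights are strictly positive on each $I_i$. For all small $\eps>0$, \eqref{kernel} is then a transition kernel with $\sum_zw_z\ge1/2$. Below, $C$ denotes constants that depend neither on $\eps$ nor on the strategy, and $\eps$ is taken small in terms of them. Norms are taken on $I$, and we have $\|G\phi\|_\infty+\|G\phi\|_1\le C\eps\|\phi\|_1$.

\textbf{Step 2: The moment equations.} Suppose that $\eta\in\mathcal E$. On $I$ put
\[
a:=1-\eta,\qquad f(x):=\E_x[Y_\eta]-M_0(x),\qquad h(x):=\E_x[Y_\eta^2]-Q_0(x).
\]
By \eqref{u}, $\E_x[Y_\eta-x]=u+f$ and $\E_x[(Y_\eta-x)^2]=\kappa u^2+h-2xf$. From $y\in I$ the proceeds are $\theta^\eta=y+a(y)(Y_\eta-y)$, and from $z\in D$ they equal $z$. Conditioning on $X_1$ and using \eqref{weights}, we get
\begin{equation}\label{moments}
\begin{aligned}
f&=G\alpha,&\alpha(y)&:=\E_y[\theta^\eta]-y-u/2=a(u+f)-u/2,\\
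h&=G\gamma,&\gamma(y)&:=\E_y[(\theta^\eta)^2]-y^2-bu=2ya(u+f)+a^2(\kappa u^2+h-2yf)-bu .
\end{aligned}
\end{equation}
Since $\X$ is bounded, $|\alpha|+|\gamma|\le C$, and so
\begin{equation}\label{small}
\|f\|_\infty+\|h\|_\infty\le C\eps .
\end{equation}
In particular $\E_x[Y_\eta]>x$ on $I$. Hence $\E_x[Y_\eta]-c(\V_x[Y_\eta])^{1/2}-x$ has the same sign as
\begin{equation}\label{H}
H(x):=\kappa\big(\E_x[Y_\eta-x]\big)^2-\E_x[(Y_\eta-x)^2]=(4b-2x)f+\kappa f^2-h .
\end{equation}
By \eqref{char}, $a=1$ on $\{H>0\}$ and $a=0$ on $\{H<0\}$.

\textbf{Step 3: $H$ has finitely many zeros.} Fix $i$, let $j=3-i$, and put $\alpha_j:=\eps\alpha\mathbf 1_{I_j}$ and $\gamma_j:=\eps\gamma\mathbf 1_{I_j}$. By \eqref{moments} and \eqref{H}, $H$ agrees on $I_i$ with the entire function $x\mapsto\Lambda(e^{x\,\cdot})$, where $\Lambda$ is the compactly supported distribution
\[
\Lambda:=\big(4b_i\alpha_j+2\alpha_j'-\gamma_j\big)+\kappa\,\alpha_j*\alpha_j .
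\]
Suppose that $H$ has infinitely many zeros in $I_i$. Then this entire function vanishes identically, and $\Lambda=0$ by uniqueness of the Fourier transform. The bracket is supported in $I_j$ and the convolution in $I_j+I_j$. These compact sets are disjoint, so both parts vanish. From $\alpha_j*\alpha_j=0$ we get $\alpha_j=0$, again by the Fourier transform, and then $\gamma_j=0$. By \eqref{moments} and \eqref{u}, this means that a.e.\ on $I_j$
\[
a(u+f)=\frac u2\qquad\text{and}\qquad a^2(\kappa u^2+h-2yf)=\frac{\kappa u^2}2 .
\]
With \eqref{small} this gives $|a-\frac12|\le C\eps$ and $|a^2-\frac12|\le C\eps$, which is impossible for small $\eps$.

\textbf{Step 4: $H$ vanishes almost everywhere.} By Step 3, $a\in\{0,1\}$ a.e. Put $\phi:=(a-\frac12)u$ and $F:=G\phi$. Then, almost everywhere,
\[
\phi H\ge0,\qquad 1/\kappa\le|\phi|\le2/\kappa .
\]
Using $a^2=a$ and \eqref{u} in \eqref{moments}, we find $\alpha=\phi+af$ and $\gamma=2b\phi+ah$ a.e. Thus, on $I_i$,
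\[
f=F+G(af),\qquad h=2b_{3-i}F+G(ah).
\]
For small $\eps$ it follows that $\|f\|_1+\|h\|_1\le C\|F\|_1$. Substituting into \eqref{H} gives $H=\ell F+\Delta$, where
\[
\ell(x):=4b_i-2b_{3-i}-2x\ \text{ on }I_i,\qquad\Delta:=(4b-2x)G(af)+\kappa f^2-G(ah).
\]
By \eqref{small} and the bound on $G$, we have $\|\Delta\|_1\le C\eps\|F\|_1$.

Now $\ell=2-2x\le-2$ on $I_1$, and $\ell=20-2x\ge8$ on $I_2$. Let $\zeta:=\operatorname{sgn}(\ell)\,\phi F$. The symmetry of $e^{xy}$ gives $\int_{I_1}\phi F=\int_{I_2}\phi F$, so $\int_I\zeta=0$. On the other hand,
\[
\zeta=\frac{\phi H-\phi\Delta}{|\ell|}\ge-\frac{|\phi\Delta|}2\qquad\text{a.e.}
\]
Therefore
\[
\frac1\kappa\|F\|_1\le\int_I|\zeta|=2\int_I\zeta^-\le\frac2\kappa\|\Delta\|_1\le C\eps\|F\|_1 .
\]
For small $\eps$ this forces $F=0$, and hence $\Delta=0$ and $H=0$ a.e. This contradicts Step 3.
\end{proof}

The proof uses the equilibrium condition only at Lebesgue-almost every state. The chain satisfies \eqref{int} and \eqref{dom}. So it acquires an equilibrium once an independent uniform signal is added, and the noise in Theorem \ref{main}(ii) cannot be omitted.

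\begin{cor}
Fix $c>0$ and a standard Borel space $\X$. The mean-standard deviation problem has an equilibrium liquidation strategy for every Markov chain on $\X$ and every bounded Borel $g$ if and only if $\X$ is finite or countable.
\end{cor}

\begin{proof}
Sufficiency is Theorem \ref{main}(i). An uncountable standard Borel space is Borel isomorphic to the state space of Theorem \ref{counter}. Transport that chain to $\X$, and take the isomorphism as $g$.
\end{proof}

Next we show that the exponent $p=2$ in \eqref{int} is sharp. An integrable payoff with infinite variance is given the value $-\infty$. Definition \ref{eq} and \eqref{char} then remain in force.

\begin{prop}\label{moment}
Let $c=1$ and $g(x)=x$. There is an a.s.\ absorbed chain on a countable subset of $[0,\infty)$, with $\E_x[(S^*)^q]<\infty$ for all $x$ and all $q\in[1,2)$, that has no equilibrium liquidation strategy.
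\end{prop}

\begin{proof}
Let $\X=\{0,1\}\cup\{2^{-i},2^i:i\ge1\}$, where the states $1$ and $2^i$ are absorbing. From $2^{-i}$ the chain moves to $0$ or to $2^i$, each with probability $1/2$. From $0$ it moves to $2^{-i}$ with probability $4^{-i}$, and to $1$ with probability $2/3$. Then $S^*=X_\infty$ and $\PP_0(X_\infty=2^i)=\frac35\,4^{-i}$, which gives the stated integrability. Suppose that $\eta\in\mathcal E$.

\textbf{Case 1: $\eta(0)=1$.} From $2^{-i}$, the variable $Y_\eta$ equals $0$ or $2^i$ with equal probabilities, so its value is $0$. Hence $\eta(2^{-i})=1$ for all $i$. From $0$ we then have $Y_\eta=X_1\in[0,1]$, with mean at least $2/3$ and standard deviation at most $1/2$. This forces $\eta(0)=0$, a contradiction.

\textbf{Case 2: $\eta(0)<1$.} By \eqref{char}, $\V_0[Y_\eta]<\infty$. Thus $v:=\V_0[\theta^\eta]<\infty$, and $m:=\E_0[\theta^\eta]\ge\frac23(1-\eta(0))>0$. The value of $Y_\eta$ from $2^{-i}$ is
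\[
\frac{2^i+m}2-\Big(\frac{(2^i-m)^2}4+\frac v2\Big)^{1/2},
\]
which tends to $m$ as $i\to\infty$. So $\eta(2^{-i})=0$ for all $i$ beyond some $i_0$. But then $\E_0[Y_\eta^2]\ge\sum_{i>i_0}4^{-i}\cdot\frac12\cdot4^i=\infty$, a contradiction.
\end{proof}

\section{Mean-Variance Problem}\label{sec:mv}
The criterion $\E[Y]-c\V[Y]$ satisfies every requirement of Definition \ref{crit} except positive homogeneity. The agent's preferences then depend on how much she still holds. For this reason \cite[Remark 3.1]{BZZ} proposes to let strategies depend on the remaining inventory. We show that existence fails for that formulation. As in \cite{BZZ}, let $X$ be a finite absorbing chain in $\R$, with $g(x)=x$ and $\beta=1$.

\begin{defn}
An \emph{inventory-dependent strategy} is a Borel function $k:\X\times[0,1]\to[0,1]$ with $k(x,\alpha)\le\alpha$. An agent holding $\alpha$ at state $x$ keeps $k(x,\alpha)$ and sells the rest. Let $Y_{k,t}$ be the proceeds from time $1$ onwards when $t$ is kept at time $0$ and $k$ is used afterwards. We call $k$ an \emph{equilibrium} if, for all $(x,\alpha)$, the number $k(x,\alpha)$ maximizes
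\[
F_x(t):=\E_x[Y_{k,t}]-tx-c\V_x[Y_{k,t}]\qquad\text{over }t\in[0,\alpha].
\]
\end{defn}

Here $\alpha x+F_x(t)$ is the mean-variance value of the total proceeds $(\alpha-t)x+Y_{k,t}$. The obstruction in the next result is of the type found by Peleg and Yaari \cite{PY}: a jump in a later player's choice prevents an earlier player's supremum from being attained.

\begin{prop}\label{mv}
For $c=1$ there is a chain with eight states, absorbed within three steps, that has no inventory-dependent equilibrium.
\end{prop}

\begin{proof}
The states $-6,1,5,6$ are absorbing. Each of the other four states has two equally likely successors:
\[
-16\to\{0,-6\},\qquad-4\to\{0,6\},\qquad0\to\{-1,1\},\qquad-1\to\{1,5\}.
\]
Suppose that $k$ is an equilibrium, and let $t^*:=1-1/\sqrt6$, so that $\frac{11}{19}<t^*<\frac35$. By Appendix \ref{app}, $k(0,t^*)\in\{\frac13,t^*\}$, and
\begin{equation}\label{table}
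\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c}
&0\le t\le\frac13&\frac13\le t<t^*&t^*<t\le1\\ \hline
F_{-16}(t)&14t-\frac{35}2t^2&\frac1{18}+11t-9t^2&-\frac12+11t-\frac{19}2t^2\\
F_{-4}(t)&8t-\frac{11}2t^2&\frac1{18}+9t-9t^2&-\frac12+11t-\frac{19}2t^2
\end{array}
\end{equation}
At $t=t^*$ the middle formulas apply if $k(0,t^*)=\frac13$, and the last ones apply if $k(0,t^*)=t^*$. The last formula is strictly decreasing on $[t^*,1]$.

\textbf{Case 1: $k(0,t^*)=t^*$.} The function $F_{-16}$ is strictly increasing on $[0,t^*)$, jumps down at $t^*$, and decreases afterwards. It has no maximizer on $[0,1]$.

\textbf{Case 2: $k(0,t^*)=\frac13$.} On $[0,t^*]$ we have $F_{-4}\le\frac1{18}+\frac94<\frac{67}{25}=F_{-4}(\frac35)$. On $(t^*,1]$ the function $F_{-4}$ is strictly decreasing. It has no maximizer on $[0,1]$.

So the equilibrium condition fails at $(-16,1)$ or at $(-4,1)$.
\end{proof}

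\appendix
\section{Computation details}\label{app}
We derive \eqref{table} by backward induction. At an absorbing state the proceeds do not depend on the strategy. At state $-1$ we have $F_{-1}(t)=4t-4t^2$, so $k(-1,\alpha)=\min\{\alpha,\frac12\}$.

Suppose that $t$ is kept at state $0$, and put $s:=\min\{t,\frac12\}$. The proceeds are $t$, $-t+2s$ and $-t+6s$, with probabilities $\frac12,\frac14,\frac14$. Their mean is $2s$ and their variance is $2s^2+(2s-t)^2$. Hence
\[
F_0(t)=\begin{cases}2t-3t^2,&0\le t\le\frac12,\\ \frac12-(1-t)^2,&\frac12\le t\le1.\end{cases}
\]
The first branch has its maximum $\frac13$ at $t=\frac13$. The second branch is strictly increasing and equals $\frac13$ at $t^*$. Consequently $k(0,\alpha)=\alpha$ if $\alpha\le\frac13$ or $\alpha>t^*$, $k(0,\alpha)=\frac13$ if $\frac13\le\alpha<t^*$, and $k(0,t^*)\in\{\frac13,t^*\}$.

The mean and variance of the proceeds of an agent who arrives at $0$ holding $t$ are therefore
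\[
(m,v)=\begin{cases}(2t,\ 3t^2),&0\le t\le\frac13,\\ (\frac23,\ \frac13),&\frac13\le t<t^*,\\ (1,\ \frac12+(1-t)^2),&t^*<t\le1.\end{cases}
\]
At $t=t^*$ the second line applies if $k(0,t^*)=\frac13$, and the third applies otherwise. If a state $x$ moves with equal probabilities to $0$ and to the absorbing state $z$, then
\[
F_x(t)=-xt+\frac{m+zt}2-\frac v2-\frac{(m-zt)^2}4 .
\]
Substituting $(x,z)=(-16,-6)$ and $(x,z)=(-4,6)$ gives \eqref{table}.

\end{document}
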